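# Learning truncated Gaussians and convex bodies with imperfect advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Untrusted advice is known to save a polynomial factor in the sample complexity of learning Gaussians and product distributions. We show that it can remove an exponential dependence on the dimension, and we determine how the saving decays as the advice gets worse.

The target is a known log-concave measure on $\mathbb R^d$, such as a Gaussian or Lebesgue measure, conditioned on an unknown convex set. Without advice, learning it to TV distance $\varepsilon$ takes $e^{\Omega(d)}$ samples. Suppose the learner receives a guess at unknown TV distance $\eta$ from the target, and must be correct however bad the guess is. For $\eta\le\varepsilon/60$, we show that $\exp(\widetilde\Theta(\sqrt{\eta d/\varepsilon}))$ samples are necessary and sufficient, up to a quasi-polynomial factor. Polynomially many suffice once $\eta\le(\varepsilon/d)^{1.01}$. The main tool is a structure theorem: under any log-concave distribution, a convex set either has a short approximate description or gains mass rapidly when dilated.

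## 1 Introduction

Many natural families of distributions cannot be learned from fewer than exponentially many samples in the dimension. In applications, however, the learner often holds a model fitted to related data. The framework of *algorithms with predictions* asks how much such a model can help an algorithm that is not allowed to trust it.

Bhattacharyya, Choo, George John and Gouleakis [BCGG24] brought this question to distribution learning. They test the advice first and then learn, which lowers the cost of learning a Gaussian from $d^2/\varepsilon^2$ to about $d^{2-\beta}/\varepsilon^2$ when the advice is accurate. Their sequel [BCGG25] treats product distributions. Both families are learnable from polynomially many samples to begin with, and the saving is at most quadratic. This leaves open whether imperfect advice can lift the curse of dimensionality.

We study a standard family in which the curse occurs. A *base measure* is a known measure $\mu$ on $\mathbb R^d$ with a log-concave density, possibly of infinite mass. For a closed convex set $K$ with $0<\mu(K)<\infty$, let $\mu_K$ be $\mu$ conditioned on $K$. Gaussian $\mu$ gives truncated Gaussians, and Lebesgue measure gives uniform distributions on convex bodies. Goyal and Rademacher [GR09] showed that the latter are hard to learn, and Kur, Dagan and Rakhlin [KDR19] proved an exponential lower bound.

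> **Convex Truncation Learning with Advice.** We receive samples from $\mu_K$ and a closed convex set $A$ with $0<\mu(A)<\infty$. We must output a distribution within TV distance $\varepsilon$ of $\mu_K$, for every $K$ and every $A$. How does the number of samples depend on the unknown *advice error* $\eta=\mathrm{d_{TV}}(\mu_K,\mu_A)$?

**Notation.** Throughout, $0<\varepsilon\le1/4$ and $L=\log(d/\varepsilon)$. The constants $c,C>0$, and those hidden in $O(\cdot)$, are absolute. We write $\mathbb B(r)$ for the closed ball of radius $r$ about the origin, $h_K(u)=\sup_{x\in K}\langle x,u\rangle$ for the support function, and $K^{b,\lambda}=b+\lambda(K-b)$ for the dilate of $K$ about $b$.

### 1.1 Our main results

Our learner accepts a list of $m$ sets as advice, and $\eta$ is then the error of the best one. The main case is $m=1$.

**Theorem 1.** *For every base measure, all advice and every $\delta\in(0,1/2)$, the algorithm* TestAndShrink *outputs a distribution within $\varepsilon$ of $\mu_K$ with probability at least $1-\delta$. If $\eta\le\varepsilon/60$, then with probability at least $1-\delta$ it draws at most*
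$$\exp\Big(O\big(L\sqrt{\eta d/\varepsilon}+L^2\big)\Big)\cdot\log(m/\delta)$$
*samples. If also $\eta\le(\varepsilon/d)^{1+\beta}$ for some $\beta\in(0,1]$, the bound improves to $(d/\varepsilon)^{O(1/\beta)}\log(m/\delta)$.*

The algorithm does not know $\eta$. It assumes nothing about the mass, smoothness or number of facets of $K$ or $A$. Lists also cover advice that is far from the truth but can be repaired by a short correction: a correction of $q$ bits costs a factor $O(q)$.

Call a learner *reliable* if it is $\varepsilon$-accurate with probability at least $9/10$ for every target and all advice. It *needs $n$ samples at error $\eta$* if, on some instance with advice error at most $\eta$, it draws more than $n$ samples with probability at least $1/2$.

**Theorem 2.** *For every base measure and all $\eta\le\varepsilon\le c$, every reliable learner needs $c\exp(c\sqrt{\eta d/\varepsilon})$ samples at error $\eta$.*

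Neither the restriction on $\eta$ nor the restriction to truncations can be dropped.

**Theorem 3.** *Let $\varepsilon\le c$.*

1. *For every base measure, every reliable learner needs $ce^{cd}$ samples at error $10^4\varepsilon$.*
2. *A learner that is reliable for all log-concave targets needs $ce^{cd}$ samples even when its advice is the target distribution itself.*

Part 1 is a local form of the bound in [KDR19]. For small fixed $\varepsilon$, the three theorems give the following picture.

| Advice error $\eta$ | Sample complexity |
|---|---|
| $d^{-\beta}$ with $\beta>1$ | $\mathrm{poly}(d)$ |
| $d^{-\beta}$ with $0<\beta<1$ | $\exp\big(d^{(1-\beta)/2+o(1)}\big)$ |
| at least $10^4\varepsilon$, or no advice | $\exp(\Omega(d))$ |

When the advice is an untruncated Gaussian, the trade-off has different exponents.

**Theorem 4.** *Let $\mu$ be Gaussian, $A=\mathbb R^d$, $\eta\le\varepsilon/60$ and $k=(\eta^2d/\varepsilon^2)^{1/3}$. The first bound in Theorem 1 can be replaced by $\exp(O(L^{4/3}k+L^2))\log(1/\delta)$. If $\varepsilon\le c$ and $k\ge CL$, every reliable learner needs $ce^{ck}$ samples at error $\eta$ with this advice.*

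These results concern samples, and we do not claim an efficient implementation of TestAndShrink. Proposition 14 gives a polynomial-time procedure for convex bodies when $\eta\le c\varepsilon/d^2$.

The closest earlier result is due to De, Nadimpalli and Servedio [DNS23]. For fixed $\varepsilon$, they distinguish a Gaussian from its convex truncations with $O(d)$ samples, which is the case $\eta=0$ of the problem in Theorem 4. Work on truncated statistics assumes either a trusted oracle for the set [DGTZ18] or a bound on its complexity [KTZ19, LMZ24]. Baliga [Bal26] learns well-conditioned smooth densities from $d^{O(\sqrt d)}$ samples without advice, but that class excludes hard boundaries.

### 1.2 Technical overview

As in [BCGG24], we test the advice before using it. Integrating the minimum of the two densities gives
$$\mathrm{d_{TV}}(\mu_K,\mu_A)=1-\min\{\mu_K(A),\ \mu_A(K)\}.\tag{1}$$
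The first probability is easy to estimate. The second concerns the part of $A$ in which no sample ever falls. Writing $P=\mu_A$, we must distinguish $P(K)\ge1-\eta$ from $P(K)\le1-\varepsilon$ using samples from $P_K$.

#### 1.2.1 Approach for TestAndShrink

Reweighting the samples by a shrunken copy of $P$ estimates the ratio $P(K^{b,1+s})/P(K)$, at a cost of about $e^{O(sd)}$ samples. Good advice keeps this ratio below $1+2\eta$. Suppose that dilating $K$ by $1+t$ raises its mass by a factor $1+\Omega(\varepsilon)$. By log-concavity, a dilation with $s\approx t\eta/\varepsilon$ then already exposes the advice.

Otherwise, we show that $K$ is close to one of only $\exp(\exp(\widetilde O(1/t)))$ sets determined by $P$, and we test all of them. Balancing $1/t$ against $td\eta/\varepsilon$ gives the exponent $\sqrt{\eta d/\varepsilon}$. This dichotomy is in the spirit of Friedgut's theorem [Fri98] and its analogues for convex sets in Gaussian space [DNS22].

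To build the family, we run a cutting-plane method whose iterates are convex sets. Each cut is a field of outer normals to $K$, smoothed by a Markov operator. The operator acts on linear functions as a homothety, which keeps the cut effective. It also has few large eigenvalues, which makes the cut short to describe.

#### 1.2.2 Lower bound

We follow the plan of Eldan's lower bound for volume estimation [Eld11]. We delete pieces of a ball according to a Poisson process, in two ways that remove different masses but give nearly the same radial profile. Using a max-stable process of the type in [BR77] lets us prescribe the profile exactly, which yields the right dependence on $\eta$, $\varepsilon$ and $d$.

**Outline of the paper.** Section 2 collects preliminaries, Section 3 proves the structure theorem, and Section 4 gives the algorithms. Section 5 proves the lower bounds. The Markov operator is constructed in Appendix A.

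## 2 Preliminaries

### 2.1 Facts about log-concave distributions

A distribution is *isotropic* if it has mean $0$ and covariance $I$. A density $p$ is *$a$-strongly log-concave* if $p(x)e^{a|x|^2/2}$ is log-concave. We take densities to be upper semicontinuous.

**Fact 5** ([LV07, Section 5]). *An isotropic log-concave density $p$ satisfies $p(0)\ge2^{-7d}$, $\max p\le2^{4d+4}p(0)$, and $p\ge2^{-d}p(0)$ on $\mathbb B(1/9)$. Each one-dimensional marginal has density at most $1$ and mass at least $1/e$ on each side of $0$.*

**Fact 6** ([BL76, BGL14, McC97]). *Let $P$ be $a$-strongly log-concave. Its covariance is at most $I/a$, and $\mathbb E_Pe^{F-\mathbb E_PF}\le e^{\mathrm{Lip}(F)^2/(2a)}$ whenever $F$ is Lipschitz on its support. For compact convex sets $B,B'$ of positive mass,*
$$\log P\Big(\frac{B+B'}2\Big)\ge\frac{\log P(B)+\log P(B')}2+\frac a8W_2(P_B,P_{B'})^2.\tag{2}$$

Here $W_2$ is the Wasserstein distance. Inequality (2) is the $a$-displacement convexity of $\mathrm{d_{KL}}(\cdot\,,P)$. Indeed, $\mathrm{d_{KL}}(P_B,P)=-\log P(B)$, and the displacement midpoint is supported on $(B+B')/2$.

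### 2.2 Preprocessing

Call a distribution $P$ with density $p$ *regular* if the following hold with $1\le 1/a\le e^{O(L)}$, $1\le R\le e^{O(L)}$ and $D=O(d+L)$.

- Its support $\Omega$ is compact and convex, and $\mathbb B(1/10)\subseteq\Omega\subseteq\mathbb B(R)$.
- It is $a$-strongly log-concave, and $p(x)\le e^Dp(y)$ for all $x,y\in\Omega$.
- We have $P(\mathbb B(1/10))\ge e^{-O(d^2)}$, and $P(H)\le3/4$ for every closed halfspace $H$ that does not contain $\mathbb B(1/10)$.

**Lemma 7.** *Let $P_0$ be isotropic and log-concave, and let $e^{-O(L)}\le\kappa\le10^{-3}$. There is a function $\varphi:\mathbb R^d\to[0,1]$, vanishing off the support of $P_0$, such that $\mathbb E_{P_0}\varphi\ge1-3\kappa$ and $P\propto\varphi P_0$ is regular. In particular $\mathrm{d_{TV}}(P,P_0)\le3\kappa$. If $P_0$ is Gaussian, $\varphi$ can be the indicator of $\mathbb B(R)$ with $R^2=O(d+L)$.*

*Proof.* Let $f=p_0/\max p_0$, and let $x_0$ be a mode. Since $\sqrt{f(x)}\le f((x+x_0)/2)$, we have $\int\sqrt f\le2^d\int f$. Hence $P_0(f<e^{-D_0})\le2^de^{-D_0/2}\le\kappa$ for $D_0=10d+2\log(1/\kappa)$. Set $a=\kappa/d$, $R^2=d/\kappa$ and
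$$\varphi(x)=e^{-a|x|^2/2}\,\mathbf 1[|x|\le R]\,\mathbf 1[f(x)\ge e^{-D_0}].$$
Each factor removes mass at most $\kappa$. Regularity, with $D=D_0+1$, follows from Fact 5 and $1-1/e+1/10+3\kappa\le3/4$. For a Gaussian, use the chi-squared tail bound and take $a=1$ and $D=R^2/2$. ∎

**Lemma 8.** *Let $P$ be regular, $b\in\Omega$ and $s\ge0$. For $x\in\Omega$ define*
$$w_{b,s}(x)=(1+s)^d\,\frac{p(b+(1+s)(x-b))}{p(x)}.$$
*Then $w_{b,s}\le e^{s(d+D)}$, and $\int_Sw_{b,s}\,dP=P(S^{b,1+s})$ for every Borel set $S$.*

*Proof.* Put $y=b+(1+s)(x-b)$, so that $x=(y+sb)/(1+s)$. If $y\in\Omega$ then $x\in\Omega$, so the identity is a change of variables. Log-concavity gives $p(y)/p(x)\le(p(x)/p(b))^s\le e^{sD}$. ∎

## 3 Convex sets are simple up to dilation

### 3.1 Cuts with short descriptions

The next lemma is proved in Appendix A.

**Lemma 9.** *Let $\nu=e^{-V}$ be a probability density with mean $b$, where $V$ is smooth and $0\prec a_0I\preceq\nabla^2V\preceq a_1I$. Put $t_0=\log(1+2da_1/a_0)$. For each $t>0$ there is a compact, self-adjoint, positive semidefinite Markov operator $T$ on $L^2(\nu)$ such that:*

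1. *applied coordinatewise, $T$ sends the identity map to $y\mapsto b+e^{-t}(y-b)$;*
2. *for every $\gamma\in(0,1)$, at most $2\gamma^{-2t_0/t}$ eigenvalues of $T$ exceed $\gamma$.*

Fix a regular $P$, a number $t\in(0,L]$ and an accuracy $e^{-O(L)}\le\zeta\le1$. For a compact convex set $B\subseteq\Omega$ of positive mass, let $b(B)$ be the mean of $P_B$. Define
$$\operatorname{out}(B,K)=\mathbb E_{X\sim P_B}\operatorname{dist}\big(b(B)+e^{-t}(X-b(B)),\,K\big).$$
This measures how far a shrunken copy of $B$ sticks out of $K$. Let $\sigma=\zeta/(8\sqrt d)$.

**Lemma 10.** *Let $X\sim P_B$ and $Y=X+\sigma Z$, where $Z\sim N(0,I)$ is independent of $X$. There is a set $\mathcal U(B)$ of maps $\mathbb R^d\to\mathbb B(1)$, with $\log|\mathcal U(B)|\le e^{O(L^2/t)}$, such that every nonempty compact convex $K\subseteq\Omega$ has some $u\in\mathcal U(B)$ with*
$$\mathbb E\big[\langle X,u(Y)\rangle-h_K(u(Y))\big]\ge\operatorname{out}(B,K)-\zeta/2.$$

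*Proof.* The law $\nu=e^{-V}$ of $Y$ has mean $b=b(B)$, and
$$\nabla^2V(y)=\sigma^{-2}I-\sigma^{-4}\operatorname{Cov}(X\mid Y=y).$$
By Fact 6 this covariance is at most $(a+\sigma^{-2})^{-1}I$, so $(a/2)I\preceq\nabla^2V\preceq\sigma^{-2}I$. Take $T$ from Lemma 9, and note that $t_0=O(L)$.

Let $\gamma=\zeta/(8R)$. Choose $\mathcal U(B)$ to be a maximal $\gamma$-separated subset of $\{Tg:|g|\le1\}$ in $L^2(\nu;\mathbb R^d)$. Its members take values in $\mathbb B(1)$ because $T$ is Markov. At most $r=e^{O(L^2/t)}$ eigenvalues of $T$ exceed $\gamma/4$, and projecting onto their eigenspaces moves each $Tg$ by at most $\gamma/4$. A volume bound in dimension $dr$ gives $|\mathcal U(B)|\le(1+4/\gamma)^{dr}$.

Now fix $K$ and write $y'=b+e^{-t}(y-b)$. Let $g(y)$ be the unit vector pointing to $y'$ from its nearest point in $K$, with $g(y)=0$ if $y'\in K$. Then
$$\langle y',g(y)\rangle-h_K(g(y))=\operatorname{dist}(y',K).$$
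Put $u_0=Tg$. Self-adjointness and part 1 of Lemma 9 give $\mathbb E\langle Y,u_0(Y)\rangle=\mathbb E\langle Y',g(Y)\rangle$. Since $h_K$ is convex, Jensen's inequality gives $\mathbb Eh_K(u_0(Y))\le\mathbb Eh_K(g(Y))$. Therefore
$$\mathbb E\big[\langle Y,u_0(Y)\rangle-h_K(u_0(Y))\big]\ge\mathbb E\operatorname{dist}(Y',K)\ge\operatorname{out}(B,K)-\zeta/8.$$
Replacing the first $Y$ in the inner product by $X$ costs at most $\zeta/8$. Replacing $u_0$ by its nearest point in $\mathcal U(B)$ costs at most $2R\gamma=\zeta/4$. ∎

### 3.2 The structure theorem

**Theorem 11.** *There is a family $\mathcal B$ of compact convex subsets of $\Omega$ of positive mass, with $\log|\mathcal B|\le e^{O(L^2/t)}$, such that every compact convex $K$ with $\mathbb B(1/10)\subseteq K\subseteq\Omega$ has some $B\in\mathcal B$ with*
$$P(B)\ge P(K)\qquad\text{and}\qquad\operatorname{out}(B,K)\le\zeta.$$

*Proof.* We first define a tree that does not depend on $K$. Each node carries a class $\mathcal C$ of compact convex sets, and a fixed member $B$ of $\mathcal C$ of largest mass. The root carries all nonempty compact convex subsets of $\Omega$.

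Consider a node, and let $Y$ be the variable attached to its set $B$ in Lemma 10. The node has a child for each $u\in\mathcal U(B)$ and each $z\in(\zeta/4)\mathbb Z\cap[-R-1,R+1]$, carrying the class
$$\{B'\in\mathcal C:\ \mathbb Eh_{B'}(u(Y))\le z\}.$$
Children with no member of positive mass are discarded.

Each class is compact in the Hausdorff metric, and mass is upper semicontinuous, so the maximizers exist. Each class is also closed under Minkowski averages, because support functions are additive.

Given $K$, we walk down the tree while keeping $K\in\mathcal C$. This ensures that $P(B)\ge P(K)$ throughout. We stop when $\operatorname{out}(B,K)\le\zeta$. Otherwise, take $u$ from Lemma 10, and let $z$ be the least grid point with $z\ge\mathbb Eh_K(u(Y))$. The class of the corresponding child contains $K$, and
$$\mathbb E\langle X,u(Y)\rangle\ge z+\zeta/4.$$

Let $B'$ be the child's maximizer. Take any coupling of $X\sim P_B$ and $X'\sim P_{B'}$, and set $Y=X+\sigma Z$ with $Z$ independent. Then
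$$\mathbb E\langle X',u(Y)\rangle\le\mathbb Eh_{B'}(u(Y))\le z.$$
Since $|u|\le1$, it follows that $W_2(P_B,P_{B'})\ge\zeta/4$. The average $(B+B')/2$ lies in the parent class, so its mass is at most $P(B)$. By (2),
$$\log P(B)-\log P(B')\ge a\zeta^2/64.$$

All masses on the walk are at least $P(K)\ge e^{-O(d^2)}$. The walk therefore stops within $J=O(d^2/(a\zeta^2))=e^{O(L)}$ steps. Let $\mathcal B$ consist of the maximizers at depth at most $J$. The size bound follows from Lemma 10 and $L\le L^2/t$. ∎

### 3.3 Witnesses for missing mass

**Lemma 12.** *Let $P$ be regular, $0<\eta\le\varepsilon/60$, $t\in(0,L]$ and $s=60(\eta/\varepsilon)(e^t-1)$. There is a family $\mathcal B$ as in Theorem 11 such that every compact convex $K\subseteq\Omega$ with $0<P(K)\le1-0.99\varepsilon$ satisfies at least one of the following.*

1. *$P_K(S)\ge P(S)+\varepsilon/2$ for some $S$ that is a halfspace or a member of $\mathcal B$.*
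2. *$P(K^{b(B),1+s})\ge(1+3\eta)P(K)$ for some $B\in\mathcal B$.*

*Proof.* Put $\theta=\varepsilon/20$ and $\xi=\theta/(20(d+D))$. Apply Theorem 11 with $\zeta=\theta\xi e^{-t}$.

If $K$ misses a point of $\mathbb B(1/10)$, a halfspace containing $K$ and missing that point gives alternative 1. Otherwise, take $B$ from the theorem, and write $b=b(B)$ and $K'=K^{b,e^t}$. Then
$$\mathbb E_{P_B}\operatorname{dist}(X,K')=e^t\operatorname{out}(B,K)\le\theta\xi.$$

By Jensen's inequality, $b$ is within $\zeta$ of some $b_0\in K$. Thus $K'$ is a translate of $K^{b_0,e^t}\supseteq K$ by a vector of length at most $e^t\zeta\le\xi\le1/20$. In particular $K'\supseteq\mathbb B(1/20)$, and so
$$E:=(1+20\xi)K'\ \supseteq\ K'+\mathbb B(\xi)\ \supseteq\ K.$$
Markov's inequality, and Lemma 8 with center $0$, give
$$P(B\cap E)\ge(1-\theta)P(B),\qquad P(E)\le e^\theta P(K').$$

**Case 1: $P(K')\le e^\theta P(K)$.** Then $P(E)\le(1+3\theta)P(K)$. Since $P(B)\ge P(K)$,
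$$P(K\cap B)\ge P(K)+P(B\cap E)-P(E)\ge(1-4\theta)P(K).$$
Also $P(B)\le P(E)/(1-\theta)\le P(K)+5\theta$. Hence $P_K(B)-P(B)\ge0.99\varepsilon-9\theta\ge\varepsilon/2$, which is alternative 1.

**Case 2: $P(K')>e^\theta P(K)$.** The function $\lambda\mapsto\log P(K^{b,\lambda})$ is concave, because $P$ is log-concave and $K$ is convex. It rises by at least $\theta$ between $1$ and $e^t$. Since $s\le e^t-1$, it rises by at least $\theta s/(e^t-1)=3\eta$ between $1$ and $1+s$. This gives alternative 2. ∎

## 4 Learning with advice

### 4.1 General base measures

**Algorithm 1: Certify$(A,\eta,t,\delta)$.**

1. Change coordinates so that $\mu_A$ is isotropic. Obtain $\varphi$ and $P$ from Lemma 7 with $\kappa=\eta/100$. Obtain $\mathcal B$ and $s$ from Lemma 12.
2. Draw $N=\lceil Ce^{2s(d+D)}\eta^{-2}(d+\log(|\mathcal B|/\delta))\rceil$ samples, and keep each sample $x$ with probability $\varphi(x)$. Reject if fewer than $(1-\varepsilon/2)N$ are kept.
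3. Reject if some set $S$, either a halfspace or a member of $\mathcal B$, contains more than a $P(S)+\varepsilon/4$ fraction of the kept samples.
4. Reject if, for some $B\in\mathcal B$, the average of $w_{b(B),s}$ over the kept samples exceeds $1+5\eta/2$. Otherwise accept.

**Lemma 13.** *Let $e^{-O(L)}\le\eta\le\varepsilon/60$ and $t\in(0,L]$. With probability at least $1-\delta$,* Certify *accepts if $\mathrm{d_{TV}}(\mu_K,\mu_A)\le\eta$, and rejects if $\mathrm{d_{TV}}(\mu_K,\mu_A)>\varepsilon$. Its sample size is at most*
$$\exp\Big(O\Big(\frac{L^2}t+(e^t-1)\frac{\eta(d+L)}\varepsilon\Big)\Big)\log\frac1\delta.\tag{3}$$

*Proof.* The sample bound follows from the size of $\mathcal B$. If $P(K)=0$, nothing is kept and the test rejects. Otherwise, conditioned on their number, the kept samples are independent draws from $P_K=P_{K\cap\Omega}$.

By Hoeffding's inequality, Lemma 8 and the VC bound for halfspaces, with probability $1-\delta$ every fraction and average that the test examines is within $\eta/4$ of its mean. Assume this event.

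Suppose the advice error is at most $\eta$. Then both the probability of keeping a sample and $P(K)$ are at least $1-1.03\eta$. Thus $P_K\le(1+2\eta)P$ as measures. It follows that $P_K(S)\le P(S)+2\eta$ for all $S$, and that $\mathbb E_{P_K}w_{b,s}\le1+2\eta$. The test accepts.

Suppose the advice error exceeds $\varepsilon$. By (1), either $\mu_K(A)<1-\varepsilon$ or $\mu_A(K)<1-\varepsilon$. In the first case step 2 rejects. In the second, $P(K)\le1-0.99\varepsilon$, so Lemma 12 applies to $K\cap\Omega$. If step 2 passes, alternative 1 makes step 3 reject, and alternative 2 makes step 4 reject by Lemma 8. ∎

**Algorithm 2: TestAndShrink.**

1. Set $J=\lceil\log_2(d^2/\varepsilon)\rceil$ and $\delta'=\delta/(2m(J+1))$.
2. For $j=J,J-1,\dots,0$, put $\eta_j=2^{-j}\varepsilon/60$, and choose $t\in(0,L]$ to minimize (3) at $\eta_j$. Run Certify$(A,\eta_j,t,\delta')$ for every $A$ in the list, on a shared sample. If some $A$ is accepted, return $\mu_A$.
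3. If nothing was accepted, run an advice-free learner for log-concave distributions, such as that of [DKS17], with failure probability $\delta/2$.

*Proof of Theorem 1.* By a union bound, with probability $1-\delta$ all calls and the final learner behave as promised. The output is then $\varepsilon$-accurate.

If $\eta\le\varepsilon/60$, the algorithm stops no later than the first round with $\eta_j\ge\eta$. Up to that round, $\eta_j\le\max\{2\eta,\varepsilon^2/d^2\}$. The value $\varepsilon^2/d^2$ contributes only $O(L)$ to the exponent in (3), and there are $O(L)$ rounds. Hence (3), with $\log(m/\delta)$ in place of $\log(1/\delta)$, bounds the total for the true $\eta$ and every $t\in(0,L]$.

The choice $t=\min\{1,L/\sqrt{\eta d/\varepsilon}\}$ gives the first bound, and $t=\beta L$ gives the second. ∎

Even with useless advice, the tests add at most $\exp(O(L\sqrt d+L^2))\log(m/\delta)$ samples to the cost of the advice-free learner.

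### 4.2 Gaussian advice

*Proof of the upper bound in Theorem 4.* Take $\mu=N(0,I)$, use the Gaussian option in Lemma 7, and replace $K$ by $K\cap\mathbb B(R)$. Let $t\le1$, so that $s\le2$. In step 4 of Certify, use the weight
$$\widetilde w(x)=(1+s)^d\exp\big(\tfrac12|x|^2-\tfrac12|x+s(x-b)|^2\big),\qquad b=b(B).$$
Its mean under $\mu_K$ is $\mu(K^{b,1+s})/\mu(K)$. For good advice this is at most $1+2\eta$. It is always at least $P(K^{b,1+s})/P(K)$, so it is at least $1+3\eta$ under alternative 2 of Lemma 12.

The function $\log\widetilde w$ is $7sR$-Lipschitz on $\mathbb B(R)$, and $\mu_K$ is $1$-strongly log-concave. Fact 6 and Jensen's inequality give
$$\mathbb E\widetilde w^2\le e^{98s^2R^2}(\mathbb E\widetilde w)^2.$$
Replace the average in step 4 by a median of means. Then $O(e^{98s^2R^2}\eta^{-2}(d+\log(|\mathcal B|/\delta)))$ samples estimate all these means to relative error $\eta/10$, and also suffice for steps 2 and 3. The exponent in (3) becomes
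$$O\big(L^2/t+t^2\eta^2(d+L)/\varepsilon^2\big).$$
Take $t=\min\{1,L^{2/3}/k\}$, and search over $\eta$ as in Algorithm 2. ∎

### 4.3 Polynomial time for very accurate advice

**Proposition 14.** *Let $\mu$ be Lebesgue measure, and let $A$ be given by a membership oracle. There is a $\mathrm{poly}(d/\varepsilon)$-time procedure with the following guarantee, which holds with probability $9/10$. It either rejects or returns an oracle for a set of error at most $\varepsilon$, and it does not reject if $\eta\le c\varepsilon/d^2$.*

*Proof.* From $\mathrm{poly}(d)$ samples, the empirical mean and covariance give coordinates in which $\mathbb B(1)\subseteq K\subseteq\mathbb B(R)$ with $R=Cd$, except with probability $1/20$ [KLS97]. Replace $A$ by $A\cap\mathbb B(R)$. By (1), this does not increase its error. For $\lambda=1+1/d$, put
$$r=\frac{\lambda^d\mu_K(A/\lambda)}{\mu_K(A)}=\frac{\mu(\lambda K\cap A)}{\mu(K\cap A)}.$$
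The function $\lambda\mapsto\log\mu(\lambda K\cap A)$ is concave, and $RK\supseteq A$. Hence
$$\frac1{dR}\log\frac1{\mu_A(K)}\le\log r\le\log\frac1{\mu_A(K)}.$$
Estimate $\mu_K(A)$ and $\mu_K(A/\lambda)$ to within $c\varepsilon/(dR)$ from $O(d^4/\varepsilon^2)$ fresh samples. Return $A$ if the estimates give $\mu_K(A)\ge1-\varepsilon/2$ and $r\le1+\varepsilon/(2dR)$, and reject otherwise. Both claims follow from (1) and the last display. ∎

## 5 Lower Bounds

### 5.1 Random convex sets with a prescribed profile

Let $U$ be a distribution on a centered ball $\Omega$, such that two independent draws are within distance $1/2$ with probability at most $4e^{-d/2}$. This holds for the uniform distribution on $\mathbb B(1)$. It also holds for $N(0,I/d)$ conditioned on a centered ball of mass at least $1/2$.

**Lemma 15.** *Let $\Lambda(x)=\exp(\ell|x|^2+g(x))\le1$ on $\Omega$, where $\ell>0$ and $g$ is convex and continuous. Put $\omega=e^{-\ell/16}+4e^{-d/2}$ and $\overline U\propto e^{-\Lambda}U$. There is a random closed convex set $K\subseteq\Omega$ with these properties.*

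1. *$\mathbb E\,U(K)=\int e^{-\Lambda}dU$ and $\operatorname{Var}U(K)\le\omega$.*
2. *For independent $X_1,\dots,X_q\sim U$, the sequence $(X_i,\mathbf 1[X_i\in K])_i$ is within TV distance $q^2\omega$ of one in which the marks are drawn independently, with probabilities $e^{-\Lambda(X_i)}$.*
3. *Averaged over $K$, the law of $n$ samples from $U_K$ is within TV distance $0.01+(300n)^2\omega$ of $\overline U^{\otimes n}$. (If $U(K)=0$, read $U_K$ as $U$.)*

*Proof.* Take a Poisson process of pairs $(v,z)$ with intensity $N(0,2\ell I)(dv)\,e^zdz$, and let
$$K=\{x\in\Omega:\ \langle v,x\rangle+g(x)\le z\text{ for every pair }(v,z)\}.$$
The set $E_x$ of pairs that exclude $x$ has intensity $\mathbb Ee^{\langle v,x\rangle+g(x)}=\Lambda(x)$. Bounding a minimum by a geometric mean shows that $E_x\cap E_y$ has intensity
$$o(x,y)\le\sqrt{\Lambda(x)\Lambda(y)}\;e^{-\ell|x-y|^2/4}.$$
Hence $\mathbb E\,o(X_1,X_2)\le\omega$. The covariance of $\mathbf 1[x\in K]$ and $\mathbf 1[y\in K]$ is at most $o(x,y)$, which proves part 1.

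For part 2, condition on the $X_i$ and replace each $E_{X_i}$ by $E_{X_i}\setminus\bigcup_{j<i}E_{X_j}$. The marks become independent. The probability that any mark changes is at most $\sum_{j<i}o(X_i,X_j)$, summed over all pairs, and so is the total change in the marginal probabilities.

For part 3, sample by rejection. With independent marks, $n$ acceptances take at most $e\cdot n$ proposals in expectation. So $300n$ proposals suffice with probability $0.99$, and part 2 applies. ∎

Two reductions will be used below.

First, it suffices to prove Theorem 2 and part 1 of Theorem 3 for Lebesgue measure. Any base measure has a positive, continuous density near an interior point of its support. Scale the construction into a small ball about that point. As the radius tends to $0$, the TV distance between $\mu_K$ and the uniform distribution on $K$ tends to $0$, uniformly over subsets $K$ of positive volume. The arguments below leave slack for this error.

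Second, every reliable learner needs $1/(20\varepsilon)$ samples at error $0$. Give it the advice $\mathbb B(1)$, and let $\mathcal E$ be the event that it stops within $n$ samples with an output within $2\varepsilon$ of $U$. If it stops that early on the target $U$ with probability at least $1/2$, then $\Pr(\mathcal E)\ge0.4$. If a halfspace cut removes a $4\varepsilon$ fraction of the ball from the target, then $\Pr(\mathcal E)\le0.1$. Hence $4\varepsilon n\ge0.3$.

To prove a lower bound $ce^{ck}$, we may therefore assume $e^{ck}\ge1/\varepsilon\ge1/c$. In particular, $k$ is large.

### 5.2 Accurate advice

*Proof of Theorem 2 and of the lower bound in Theorem 4.* In both cases $U$ lives on the ball $\{|x|^2\le r\}$, and we set $s=\eta/(\varepsilon k)$.

- For Theorem 2, let $k=\sqrt{\eta d/\varepsilon}$, so that $s=k/d$. Let $r=1$, let $U$ be uniform, and take the ball as advice.
- For Theorem 4, we have $s=\sqrt{k/d}$. Let $\mu=N(0,I/d)$ and $r=1+s/2$, and let $U$ be $\mu$ conditioned on the ball. Since $k\ge CL$, we have $\eta\ge\varepsilon/\sqrt d$ and $e^{ck}\ge1/\varepsilon$. Chi-squared tails give $\mathrm{d_{TV}}(\mu,U)\le e^{-k/32}\le\eta/4$.

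In both cases the shell $S=\{r-s\le|x|^2\le r\}$ has $U(S)\ge1-2e^{-k/32}$. Define
$$\lambda(u)=\frac\eta{200}e^{(u-r)/s},\qquad G(u)=\log(\lambda(u)+8\varepsilon),\qquad\ell=\frac k{5400}.$$
The function $G$ is convex, and on $[r-s,r]$ we have
$$G'(u)=\frac{\lambda(u)}{s(\lambda(u)+8\varepsilon)}\ge\frac{\eta/600}{9\varepsilon s}=\ell.$$
Write $\bar u=\max\{|x|^2,r-s\}$. Then $g(x)=G(\bar u)-\ell\bar u$ is a nondecreasing convex function of a convex function, and so it is convex. Since also $1/s\ge\ell$, Lemma 15 applies to both
$$\Lambda_0(x)=\lambda(|x|^2)\qquad\text{and}\qquad\Lambda_1(x)=e^{\ell|x|^2+g(x)}\le9\varepsilon.$$
It yields random sets $K_0$ and $K_1$, with $\omega\le5e^{-k/10^5}$.

On the shell, $\Lambda_1=\Lambda_0+8\varepsilon$. So $\overline U_0$ and $\overline U_1$ have the same conditional law on $S$, and their TV distance is at most $6e^{-k/32}$. By part 3 of the lemma, the two laws of $n\le ce^{ck}$ samples are within TV distance $0.1$ when $c$ is small.

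By Markov's inequality, $U(K_0)\ge1-\eta/2$ with probability at least $0.99$. The advice then has error at most $3\eta/4$. On the other hand, $5\varepsilon\le1-\mathbb E\,U(K_1)\le9\varepsilon$. Since $\omega/\varepsilon^2$ is small, Chebyshev's inequality gives $0<U(K_1)\le1-3.5\varepsilon$ with probability at least $0.99$.

Suppose a reliable learner does not need $n$ samples at error $\eta$. The event $\mathcal E$ defined above then has probability at least $0.99\cdot0.4$ under $K_0$. Under $K_1$ it has probability at most $0.11$. This contradicts the TV bound of $0.1$. ∎

### 5.3 Where advice stops helping

*Proof of Theorem 3.* We may assume $e^{cd}\ge1/\varepsilon$. Let $n\le ce^{cd}$, and let $U$ be uniform on $\mathbb B(1)$. Apply Lemma 15 to $\Lambda(x)=\theta e^{d(|x|^2-1)}$ with $\theta\le1$ and $\ell=d$, so that $\omega\le5e^{-d/16}$. The shell $\{|x|^2\ge1-1/d\}$ has mass at least $0.39$, and on it $1-e^{-\Lambda}\ge\theta/6$.

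**Part 1.** Take $\theta=50\varepsilon$, with the ball as advice. By Markov's inequality, the advice error is at most $5000\varepsilon$ with probability $0.99$. Run the learner on the accepted points among $q=300n$ proposals. Let $f$ be the minimum of $1$ and the density, relative to $U$, of the absolutely continuous part of its output. Put $f=0$ if it does not stop. Define
$$\Delta=\int(\mathbf 1_K-e^{-\Lambda})f\,dU.$$
Write $\mathbb E\Delta^2$ as an expectation involving two further draws from $U$. The integrand lies in $[-1,1]$, and it has mean zero when the marks are independent. Part 2 of the lemma gives $\mathbb E\Delta^2\le2(q+2)^2\omega$.

Suppose the learner does not need $n$ samples. Then with probability at least $0.35$, the advice error is at most $5000\varepsilon$ and the learner stops with an $\varepsilon$-accurate output. On this event,
$$\int_{K^c}f\,dU\le\varepsilon\qquad\text{and}\qquad\int f\,dU\ge1-5001\varepsilon\ge0.91.$$
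Hence $\Delta\ge0.3\theta/6-\varepsilon=1.5\varepsilon$. For small $c$, this contradicts the bound on $\mathbb E\Delta^2$.

**Part 2.** Take $\theta=1$. Since $\Lambda$ is convex, $\overline U$ is log-concave, and we give it as advice. By part 1 of the lemma, with probability $0.99$,
$$\mathrm{d_{TV}}(U_K,\overline U)\ge\overline U(K^c)\ge U(K^c)/e\ge0.02>2\varepsilon.$$
Consider the event that the learner stops within $n$ samples with an output within $\varepsilon$ of $\overline U$. If the learner does not need $n$ samples, this event has probability at least $0.4$ on the target $\overline U$. It has probability at most $0.11$ on the random target $U_K$. This contradicts part 3 of the lemma. ∎

## Appendix A. Proof of Lemma 9

We use the diffusion attached to the moment map of $\nu$ [CK15]. Its curvature was computed by Kolesnikov [Kol14]. Its linear eigenfunctions, and the use of Caffarelli's theorem to bound the Hessian, appear in work of Klartag [Kla14] and Fathi [Fat19]. We give the argument in the form we need, using two cited theorems.

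- **Contraction** [Caf00]. Suppose $\nabla^2F\preceq\beta I$ and $\nabla^2G\succeq\alpha I$, with $\alpha,\beta>0$. Then the Brenier map from the probability density $e^{-F}$ to the probability density $e^{-G}$ is $\sqrt{\beta/\alpha}$-Lipschitz.
- **Harnack inequality** ([Wan97]; [BGL14, Section 5.6]). On a complete weighted Riemannian manifold with distance $\varrho$ and $\Gamma_2\ge\Gamma/2$, the heat semigroup satisfies
$$(H_tf(x))^2\le H_t(f^2)(y)\,\exp\Big(\frac{\varrho(x,y)^2}{2(e^t-1)}\Big).$$

By translation, assume $b=0$.

**The moment map.** Let $\mathcal S$ be the set of $C^{1,1}$ functions $\psi$ with $\psi(0)=0$, $\nabla\psi(0)=0$ and $I/a_1\preceq\nabla^2\psi\preceq I/a_0$. This set is convex, and it is compact in $C^1_{\rm loc}$.

For $\psi\in\mathcal S$, let $\nabla\Phi$ be the Brenier map from $\pi\propto e^{-\psi}$ to $\nu$. The contraction theorem, applied to this map and to its inverse, gives $I/a_1\preceq\nabla^2\Phi\preceq I/a_0$. Let $v$ minimize $\Phi$. Then
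$$\psi\mapsto\Phi(\cdot+v)-\Phi(v)$$
maps $\mathcal S$ to itself. Since $\mathbb E_\pi\nabla\Phi=0$, we have $|v|\le a_1|\nabla\Phi(0)|\le(a_1/a_0)\mathbb E_\pi|x|$, which is bounded over $\mathcal S$. Compactness and uniqueness of Brenier maps therefore make the map continuous.

By the Schauder–Tychonoff theorem it has a fixed point $\psi$. For this $\psi$,
$$\mathbb E_\pi\nabla\psi(x-v)=0=\mathbb E_\pi\nabla\psi(x),$$
where the second equality is integration by parts. Strict convexity forces $v=0$. Thus $\nabla\psi$ pushes $\pi$ to $\nu$, and
$$\log\det\nabla^2\psi=V(\nabla\psi)-\psi+\text{const}.\tag{4}$$
Interior regularity [Caf90] and Schauder estimates show that $\psi$ is smooth.

**The diffusion.** Give $\mathbb R^d$ the metric $\nabla^2\psi$ and the measure $\pi$. The Hessian bounds make this manifold complete. Write subscripts for derivatives and $(\psi^{ij})=(\nabla^2\psi)^{-1}$, and sum over repeated indices. By (4), the generator and carré du champ are
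$$\mathcal Lf=\psi^{ij}f_{ij}-V_j(\nabla\psi)f_j,\qquad\Gamma(f)=\psi^{ij}f_if_j.$$
Differentiating (4) gives $\mathcal L\psi_i=-\psi_i$. By completeness, $\mathcal L$ is essentially self-adjoint on $C_c^\infty$, so the square-integrable functions $1$ and $\psi_i$ lie in its domain. Hence $H_t=e^{t\mathcal L}$ is Markov and $H_t\psi_i=e^{-t}\psi_i$. Define $T$ by transporting $H_t$ to $L^2(\nu)$ along the diffeomorphism $\nabla\psi$. This proves part 1.

**Curvature.** Fix a point, and choose linear coordinates in which $\nabla^2\psi=I$ there. Differentiating (4) twice gives $\mathcal L\psi^{ij}=\psi_{ikl}\psi_{jkl}-V_{ij}+\delta_{ij}$ at that point. Put $S_{ij}=\psi_{ijk}f_k$. Expanding $\Gamma_2(f)=\frac12\mathcal L\Gamma(f)-\Gamma(f,\mathcal Lf)$ yields
$$\Gamma_2(f)=\|\nabla^2f-\tfrac12S\|_F^2+\tfrac14\|S\|_F^2+\tfrac12V_{ij}f_if_j+\tfrac12|\nabla f|^2\ \ge\ \tfrac12\Gamma(f).$$

**Counting eigenvalues.** We have $\varrho(x,y)^2\le|x-y|^2/a_0$ and $e^{t_0}-1=2da_1/a_0$. Let $\bar x$ be the mean of $\pi$, which is $(1/a_1)$-strongly log-concave. Divide the Harnack inequality by its exponential factor, integrate over $y\sim\pi$, and apply Jensen's inequality. For $\|f\|_{L^2(\pi)}=1$ this gives
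$$(H_{t_0}f(x))^2\le\exp\Big(\frac{|x-\bar x|^2+a_1d}{4a_1d}\Big).$$
Applying Fact 6 to linear functions and averaging over a Gaussian coefficient vector gives
$$\mathbb E_\pi\exp\Big(\frac{|x-\bar x|^2}{4a_1d}\Big)\le\Big(1-\frac1{2d}\Big)^{-d/2}\le\sqrt2.$$
Hence $H_{t_0}$ is Hilbert–Schmidt, with squared norm at most $e^{1/4}\sqrt2<2$. So $\mathcal L$ has discrete spectrum and $H_t$ is compact. Each eigenvalue of $H_t$ above $\gamma$ contributes more than $\gamma^{2t_0/t}$ to that squared norm. There are therefore at most $2\gamma^{-2t_0/t}$ of them, which proves part 2. ∎
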